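# A Cut Measure for Recursive Bipartitioning Whose Worst-Case Loss Is Optimal up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**—A weighted graph is commonly divided into $K$ groups by making, again and again, the two-way split that minimizes a cut measure. We determine, up to a constant factor, how close this strategy can come to the best $K$-way average or normalized cut in the worst case over link weights and node masses. By a cut measure we mean any continuous function of the weight cut, the masses of the two sides, and the weights joining the two sides to the rest of the graph. It must increase strictly with the weight cut, and it may change from step to step. We prove three results. First, recursion on the two-way average or normalized cut can lose a factor of $2^{K-3}$, even when every split is exactly optimal. Second, every cut measure whose loss is finite for fewer than $K$ parts loses at least $\lceil\log_2K\rceil$ at $K$ parts, for some weights and masses. Third, exact minimization of an explicit new measure, the discounted cut, loses only $O(\log K)$, on every graph and for all $K$ simultaneously. The constant in this bound is absolute but large. If the graph contains $K$ objects whose average boundary-to-mass ratio is small compared with its $(K+1)$-way expansion divided by $\log K$, then the groups also match the objects, on average.

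**Index Terms**—Perceptual organization, grouping, graph partitioning, normalized cut, recursive bipartitioning, worst-case analysis.

## 1 INTRODUCTION

Many grouping methods represent image features as the nodes of a graph and their affinities as link weights. A good grouping is then a partition in which every part has a small boundary relative to its size. Since the number of objects is rarely known, the partition is often built by recursive bipartitioning. The designer's main choice is the measure that ranks the candidate splits. The standard choices are the minimum cut [20], the average cut [14], and the normalized cut [15].

Soundararajan and Sarkar [17] asked whether this choice matters and whether the recursion can separate $K$ objects. They studied the measures themselves, apart from the algorithms that optimize them. In a model with independent gamma-distributed links, they found none of the three to be satisfactory for all image statistics. They closed by asking what form a stochastically optimal cut measure would take, if one exists.

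We address the distribution-free version of these questions. How far from the best $K$-way partition can the recursion end up? How much of this loss is the fault of the measure? Which measure makes the loss smallest? A partition is scored by the sum, over its parts, of boundary weight divided by mass. This is the $K$-way average cut for unit masses and the $K$-way normalized cut for valency masses.

The contributions of this paper are three-fold. First, the classical measures can lose a factor exponential in $K$ (Theorem 1). Second, when node masses are unrestricted, every cut measure in the broad sense of Definition 2 either loses $\lceil\log_2K\rceil$ or has unbounded loss at a smaller number of parts (Theorem 2). Third, and mainly, this logarithmic order is attained (Theorem 3). When there are $t$ parts, the discounted cut scores a split of one part into $A$ and $B$ by

$$\max\left\{\frac{c+\epsilon_t b_A}{\mu(A)},\ \frac{c+\epsilon_t b_A+\eta_t(b_A+b_B)}{\mu(B)}\right\}.$$

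Here $c$ is the weight cut, $\mu$ is the mass, and $b_A,b_B$ are the weights of previously cut links at the two sides. The discounts $\epsilon_t$ and $\eta_t$ are of order $1/\log(2t)$. Minimizing this measure loses a factor $O(\log K)$ for every $K$, with exactly $K$ parts and no assumption on the graph.

Section 2 reviews related work. Section 3 sets up the problem and proves the two lower bounds. Section 4 analyzes the discounted cut, including object recovery and a polynomial-time variant. Section 5 discusses the implications and the limits of the results.

## 2 RELEVANT PRIOR WORK

Recursive splitting is well understood for several other objectives. Saran and Vazirani [13] proved that repeated minimum cuts come within a factor of two of the minimum $K$-cut. Simon and Teng [16] showed that recursive bisection can be very poor for equal-sized parts, but loses only a logarithmic factor in total cut weight once the size constraint is relaxed. Kannan, Vempala, and Vetta [6] bounded the total weight cut and the inner conductance of the parts. Dasgupta [3] analyzed recursive sparsest cuts for a cost defined on the whole tree. These results do not control the boundary of each of exactly $K$ parts relative to that part's own mass.

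The closest result is due to Tanaka [18]. For unweighted graphs, his argument shows that recursion on exact expansion-minimizing cuts keeps the largest boundary-to-size ratio within $3^K$ of the optimum. Louis, Raghavendra, Tetali, and Vempala [9] showed that a simple recursion can leave most parts with an expansion far above the spectral bound. We know of no earlier subexponential guarantee for recursive bipartitioning on the $K$-way normalized cut, and of no lower bound covering a general class of measures.

Other methods treat the $K$ parts together. Louis and Makarychev [8] obtained $(1-\varepsilon)K$ parts within a factor $O_\varepsilon(\sqrt{\log|V|\log K})$ for the largest ratio. Li [7] proved a sharp Cheeger inequality for exactly $K$ disjoint sets. Tree approximations of graphs, due to Räcke [11], give another route, which Hanauer et al. [5] pursued for normalized cuts. Peng, Sun, and Zanetti [10] proved recovery by spectral clustering under an eigenvalue gap. Our question is different: what can be achieved by greedy, irrevocable two-way splits?

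We borrow three ideas. Weighting an inherited boundary by an inverse logarithm is the device behind boundary-linked decompositions [12], [4]. Charging a cut to the smaller side is standard, as in [6]. Improving a split by a minimum cut computation is also known [1]. The main new difficulty is that boundary can accumulate on a shrinking remainder. The second term of our measure and Lemmas 6–8 control this without a further logarithmic loss.

## 3 THEORETICAL ANALYSES OF CUT MEASURES

**Definition 1.** A *scene* is a finite node set $V$ with symmetric link weights $w\ge0$ and node masses $\mu>0$. For disjoint sets, $w(S,S')$ is the total weight between them. We write

$$\partial S=w(S,V\setminus S),\qquad \phi(S)=\partial S/\mu(S).$$

The cost of a partition $\mathcal P$ is $\operatorname{Cut}(\mathcal P)=\sum_{P\in\mathcal P}\phi(P)$. The least cost of a partition into $K$ nonempty parts is $\mathrm{OPT}_K$.

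**Definition 2.** A *cut measure* is a sequence of real functions $\Sigma_t(c,m,m',b,b')$, $t\ge1$, defined for $c,b,b'\ge0$ and $m,m'>0$. Each function is continuous, and is strictly increasing in $c$. For an ordered split of a set $P$ into nonempty sides $A,B$, we write

$$\Sigma_t(A,B)=\Sigma_t\big(w(A,B),\ \mu(A),\ \mu(B),\ w(A,V\setminus P),\ w(B,V\setminus P)\big).$$

**Definition 3.** *Recursive bipartitioning* starts from $\mathcal P_1=\{V\}$. Step $t$ forms $\mathcal P_{t+1}$ by making a split that minimizes $\Sigma_t$ over all ordered splits of all parts of $\mathcal P_t$. Ties are broken by any fixed rule. The *loss* $r(K)$ is the least number such that $\operatorname{Cut}(\mathcal P_K)\le r(K)\,\mathrm{OPT}_K$ for all scenes with at least $K$ nodes. It is infinite if there is no such number.

### 3.1 Minimum, Average, and Normalized Cuts

The minimum cut measure $c$ has $r(2)=\infty$. To see this, take a three-node path with masses $1,M,M$ and weights $1,2$, and let $M\to\infty$.

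The average and normalized cuts both use the measure $c/m+c/m'$, with unit masses and valency masses, respectively.

**Theorem 1.** *For every $K\ge2$, there is a weighted graph on which both recursive average cut and recursive normalized cut give $\operatorname{Cut}(\mathcal P_K)>2^{K-3}\,\mathrm{OPT}_K$. This holds whether or not the normalized cut recomputes valencies inside each part.*

**Proof.** Take cycles $C_1,\dots,C_K$, where $C_j$ has $n_j=M^{K+1-j}$ nodes and links of weight $H$. Join an extra node $v_0$ to each $C_j$ by one link of weight $w_j$, where $w_j=2^{K-1-j}$ for $j<K$ and $w_K=2$. Join $C_j$ to $C_{j+1}$ by one link of weight

$$J_j=\sum_{k>j}w_k=w_j+1.$$

We take $M$ large and then $H$ much larger. After valencies are divided by $2H$, each cycle node has mass tending to one and $v_0$ has mass at most one. This remains true for valencies recomputed inside parts made of whole cycles. Splits that cut a cycle have measure tending to infinity with $H$, so we may ignore them.

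Suppose the current parts are $C_1,\dots,C_{j-1}$ and $\{v_0\}\cup C_j\cup\dots\cup C_K$, with $j<K$. A split of weight $c$ that separates $C_j$ from $C_{j+1}$ has measure $(1+o(1))c/n_{j+1}$. Any other split has weight at least one and a side of mass $o(n_{j+1})$. The recursion therefore takes the lightest split separating $C_j$ from $C_{j+1}$.

If $v_0$ stays with $C_{j+1}$, the weight is at least $J_j+w_j$, with equality only when $C_j$ is split off alone. If $v_0$ stays with $C_j$, let $C_k$ be the first later cycle on that side, if any. The links of weights $J_j,w_{j+1},\dots,w_{k-1},J_{k-1}$ are cut, for a total of $2J_j>J_j+w_j$. The same total is cut if there is no such $k$. Thus $C_j$ is split off alone.

It follows that $\mathcal P_K$ contains $C_K\cup\{v_0\}$, which has boundary $2^{K-1}+1$ and mass $(1+o(1))M$. Placing $v_0$ with $C_1$ instead gives total cost $(4+o(1))/M$. $\square$

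### 3.2 Arbitrary Cut Measures

We next build, for any given measure, a scene in which the early splits shatter small objects. We may assume that $\Sigma_t$ is symmetric in the two sides, by replacing it with its minimum over the two orders.

Fix $K\ge3$. Put $D=\lceil\log_2K\rceil-1$, $n=2^D$, and $g=K-n\ge1$. Fix $0<\theta<1$ and $\Gamma\ge2gnD$, and let $\tau>0$ be small.

Number the vertices of a complete binary tree of depth $D$ so that the root is $1$ and vertex $t$ has left child $2t$ and right child $2t+1$. Let $s_t$ be the number of leaves below $t$, and let $f(t)$ be the leftmost of them.

Each leaf carries one *anchor* node and $g$ *satellite* nodes, one from each of the objects $O_1,\dots,O_g$. Let $V_t$ be the set of nodes at the leaves below $t$. The satellites are linked as follows.

1. Each satellite is linked to its anchor with weight $1$.
2. For each internal vertex $t$ and each $i$, the satellites of $O_i$ at $f(2t)$ and $f(2t+1)$ are linked with weight $\theta s_t/2$.

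A satellite has mass $\tau$ times its valency. Anchor masses are chosen so that each leaf carries total mass one. Hence

$$\mu(V_t)=s_t,\qquad \phi(O_i)=\frac1{\tau(1+\theta D)}. \tag{1}$$

The links between anchors depend on the measure. Put $c_t=\Gamma^t$ and $b_1=0$. For $t=1,\dots,n-1$, choose $(x_t,y_t)$ to minimize $\Sigma_t(c_t,s_t/2,s_t/2,x,y)$ over $x,y\ge0$ with $x+y=b_t$. By symmetry, take $x_t\ge y_t$. Then put $b_{2t}=x_t+c_t$ and $b_{2t+1}=y_t+c_t$.

**Lemma 1.** *Links between anchors can be chosen, independently of $\tau$, so that for every internal $t$ the split $(V_{2t},V_{2t+1})$ has arguments $(c_t,s_t/2,s_t/2,x_t,y_t)$. At least half of its weight lies on links between anchors.*

**Proof.** Let $e_t$ be the weight of the satellite-to-satellite links leaving $V_t$. Their ends in $V_t$ all lie at the leaf $f(t)$. For internal $t\ge2$, we have $e_t\le gnD/2<b_t/2\le x_t$, since $b_t\ge\Gamma$.

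Consider a downward walk that moves left from such a vertex $t$ with probability $(x_t-e_t)/(b_t-e_t)$. Let $p_t$ be the distribution of the leaf reached from $t$. For each internal $t$, link the anchors at leaves $l$ and $l'$, below $2t$ and $2t+1$, with weight

$$(c_t-g\theta s_t/2)\,p_{2t}(l)\,p_{2t+1}(l').$$

Then $w(V_{2t},V_{2t+1})=c_t$, and the anchors carry at least half of it.

Suppose inductively that $\partial V_t=b_t$, with $t\ge2$ internal. The anchor links leaving $V_t$ have weight $b_t-e_t$, and their ends in $V_t$ are distributed according to $p_t$. So $V_{2t}$ receives $e_t+(x_t-e_t)=x_t$ of this boundary, and $V_{2t+1}$ receives $y_t$. The same holds trivially for $t=1$. This gives $\partial V_{2t}=b_{2t}$ and $\partial V_{2t+1}=b_{2t+1}$. $\square$

**Lemma 2.** *Any other split of $V_t$ that divides the anchors as $(V_{2t},V_{2t+1})$ does has weight greater than $c_t$.*

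**Proof.** Consider an object with a misplaced satellite. Each of its misplaced satellites adds one to the weight cut. The only link of the object that can stop being cut is the link of weight $\theta s_t/2$ created at $t$. For that to happen, the satellite at $f(k)$ must be misplaced for a child $k$ of $t$.

Inside $V_k$, the links of the object form a tree rooted at this satellite. Each link weighs $\theta$ times the number of satellites beyond it. Every correctly placed satellite in $V_k$ lies beyond a cut link. If $j\ge1$ of the object's satellites in $V_k$ are misplaced, the added weight is therefore at least $j+\theta(s_k-j)>\theta s_t/2$. $\square$

**Theorem 2.** *For every cut measure and every $K\ge2$, either $r(k)=\infty$ for some $k<K$, or $r(K)\ge\lceil\log_2K\rceil$.*

**Proof.** The case $K=2$ is trivial. Otherwise, suppose that $r^*=\max_{k\le n}r(k)$ is finite, and take $\Gamma>8nr^*$ in the construction. We claim that, for small $\tau$, step $t$ splits $V_t$ into $V_{2t}$ and $V_{2t+1}$ for every $t<n$.

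Assume that $\mathcal P_t=\{V_t,\dots,V_{2t-1}\}$. The claimed split shows that $\mathrm{OPT}_{t+1}\le2(c_1+\dots+c_t)\le4c_t$. Hence $\operatorname{Cut}(\mathcal P_{t+1})\le4r^*c_t$.

A nonempty set of satellites has boundary at least one and mass $O(\tau)$. So, for small $\tau$, both sides of the chosen split contain anchors. Let $V_k$ be the part split, where $k\ge t$. In the subtree of $k$, take the highest-numbered vertex $v$ with anchors on both sides. All anchor links between its two children are cut, so $\operatorname{Cut}(\mathcal P_{t+1})\ge c_v/(2n)$. The choice of $\Gamma$ forces $v=k=t$. The anchors are therefore divided as claimed.

A split with misplaced satellites has weight $c>c_t$, by Lemma 2. Its outside boundaries $x,y$ satisfy $x+y=b_t$. Thus

$$\Sigma_t(c,\tfrac{s_t}2,\tfrac{s_t}2,x,y)>\Sigma_t(c_t,\tfrac{s_t}2,\tfrac{s_t}2,x,y)\ge\Sigma_t(c_t,\tfrac{s_t}2,\tfrac{s_t}2,x_t,y_t).$$

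Its actual masses are $s_t/2+O(\tau)$, and no weight depends on $\tau$. There are finitely many such splits, so continuity excludes them all for small $\tau$. This proves the claim.

Each part of $\mathcal P_n$ has exactly one anchor. Hence $g$ parts of $\mathcal P_K$ have none. Each of these consists of satellites at one leaf, with no links among them, and so has $\phi=1/\tau$.

By (1), the partition into $O_1,\dots,O_g$ and the $n$ single anchors costs $g/(\tau(1+\theta D))+O(1)$. Letting $\tau\to0$ and then $\theta\to1$ gives $r(K)\ge D+1$. $\square$

A suitable self-link at each anchor makes all masses proportional to valencies. So the bound also holds for valency masses, if self-links are allowed and the measure ranks splits independently of the unit of mass.

## 4 ANALYSIS OF THE DISCOUNTED CUT

**Definition 4.** Put $\kappa=2^{-16}$, $\sigma=2^{-8}$, and

$$L_t=1+\lfloor\log_2t\rfloor,\qquad \epsilon_t=\kappa/L_t,\qquad \eta_t=\sigma\epsilon_t.$$

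For $X\subseteq Q\in\mathcal P_t$ and $\alpha\ge1$, let

$$N^\alpha_t(X)=\alpha\,w(X,Q\setminus X)+\epsilon_t\,w(X,V\setminus Q),\qquad N_t=N_t^1.$$

The *discounted cut* of a split $(A,B)$ of $P\in\mathcal P_t$ is

$$\Sigma_t(A,B)=\max\left\{\frac{N_t(A)}{\mu(A)},\ \frac{N_t(A)+\eta_t\,\partial P}{\mu(B)}\right\}.$$

This is a cut measure in the sense of Definition 2. The first term remembers old boundary, which the classical measures ignore. The second term takes over when $P$ has accumulated much boundary, and it then makes the recursion remove small pieces first.

The road map is as follows. We bound the damage that the splits do to any object. We then give each part a budget and show that the budgets pay for accumulated boundary. Finally, we bound the total budget. Only the following three properties of a step are used. The parameter $\alpha$ is needed in Section 4.5, and equals one for exact minimization.

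**Definition 5.** Step $t$, which splits $P$ into $(A,B)$, is *$\alpha$-admissible with value $\lambda_t$* if the following hold.

- **(S1)** $\Sigma_t(A,B)\le\lambda_t$.
- **(S2)** If $X\subseteq Q\in\mathcal P_t$ and $N_t^\alpha(X)<\lambda_t\mu(X)$, then $N_t^\alpha(X)+\lambda_t\mu(X)\ge\lambda_t\mu(Q)-\eta_t\partial Q$.
- **(S3)** $N_t(A)\le N_t(A')+\lambda_t\,\mu(A\triangle A')$ for all $A'\subseteq P$.

**Lemma 3.** *A step that minimizes the discounted cut is 1-admissible, with the minimum as its value.*

**Proof.** (S1) is immediate. (S2) is trivial for $X=Q$. For any other such $X$, the first term of $\Sigma_t(X,Q\setminus X)$ is below $\lambda_t$, so the second is at least $\lambda_t$. This is (S2).

If $A'$ violates (S3), then (S1) gives

$$N_t(A')<\lambda_t\mu(A'),\qquad N_t(A')+\eta_t\partial P<\lambda_t\mu(P\setminus A'). \tag{2}$$

So $(A',P\setminus A')$ has nonempty sides and a smaller measure, a contradiction. $\square$

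From now on, all steps are $\alpha$-admissible. Since $\epsilon_t\partial A\le N_t(A)$ and $\partial B\le w(A,B)+\partial P$, property (S1) gives

$$\eta_t\partial A\le\sigma N_t(A),\qquad \eta_t\phi(A)\le\lambda_t,\qquad \eta_t\phi(B)\le\lambda_t. \tag{3}$$

Together, (S1) and (S2) express the preference for small pieces. If $X\subseteq P$ and $N^\alpha_t(X)<\lambda_t\mu(X)$, then

$$N_t(A)+\lambda_t\mu(A)\le N^\alpha_t(X)+\lambda_t\mu(X). \tag{4}$$

Fix any $K$ disjoint nonempty sets $O_1,\dots,O_K$, called *objects*. They need not cover $V$. Put $m_i=\mu(O_i)$ and $\Phi=\sum_i\phi(O_i)$, and define

$$q_i(S)=\frac{\mu(S\cap O_i)}{m_i},\qquad q(S)=\max_iq_i(S),\qquad W_t=K-\sum_{R\in\mathcal P_t}q(R).$$

The deficit $W_t$ is nonnegative. It does not increase with $t$, because $q$ is subadditive.

Until Section 4.3, fix $T\le K$ and a number $\Lambda>0$ with $\Lambda\ge\lambda_t$ for all $t<T$. Write $W=W_T$.

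### 4.1 How Much Are the Objects Damaged?

**Lemma 4.** *Let $O\subseteq V$ and $R\in\mathcal P_T$, and put $U=\partial O+\Lambda\mu(O\setminus R)$. Let $Y_t(O)$ be the weight of the links inside $O$ whose ends lie in different parts of $\mathcal P_t$. Then $Y_t(O)\le4L_tU$ for all $t\le T$.*

**Proof.** Suppose step $k<T$ splits $P$ into $(A,B)$, and let $X$ be either $O\cap A$ or $O\cap B$. Moving $X$ to the other side increases $N_k(A)$ by at most

$$w(X,P\setminus O)+\epsilon_kw(X,V\setminus P)-w(O\cap A,O\cap B).$$

Hence (S3) gives

$$w(O\cap A,O\cap B)\le w(X,V\setminus O)+\epsilon_kw(X,O\setminus P)+\Lambda\mu(X). \tag{5}$$

We use induction on $t$, starting from $Y_1=0$. For $t\ge2$, choose $s<t$ with $L_s=\lceil L_t/2\rceil$. Then $L_t/2\le L_s\le2L_t/3$.

Apply (5) to the steps $s,\dots,t-1$. If $P\supseteq R$, take $X$ on the side that does not contain $R$. Otherwise, take it on a side containing at most half of the parts of $\mathcal P_t$ inside $P$. Nodes of $R$ never lie in $X$. Any other node lies in $X$ at most once under the first rule, and at most $\lfloor\log_2t\rfloor$ times under the second. Therefore

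$$Y_t-Y_s\le L_t(U+2\epsilon_sY_t)\le L_tU+4\kappa Y_t.$$

By induction, $Y_s\le\frac83L_tU$. So $(1-4\kappa)Y_t\le\frac{11}3L_tU$, which proves the bound. $\square$

A *fragment* of $O_i$ is a nonempty set $O_i\cap Q$ with $Q\in\mathcal P_t$ and $t\le T$. For such a fragment $X$, Definition 4 gives

$$N_t^\alpha(X)\le\alpha\,w(X,V\setminus O_i)+\epsilon_t\,w(X,O_i\setminus X). \tag{6}$$

Define

$$z_i=2\alpha\phi(O_i)+8\kappa\Lambda\Big(1-\max_{R\in\mathcal P_T}q_i(R)\Big),\qquad Z=\sum_iz_i.$$

**Lemma 5.** *For all $t\le T$, we have $\alpha\,\partial O_i+2\epsilon_tY_t(O_i)\le z_im_i$. In particular, $N_t^\alpha(X)\le z_im_i$ for every fragment $X$ of $O_i$ at time $t$. Moreover,*

$$\sum_{R\in\mathcal P_T}(1-q(R))\le W,\qquad Z\le2\alpha\Phi+2^{-12}\Lambda W. \tag{7}$$

**Proof.** The first claims follow from Lemma 4, with $R$ maximizing $q_i$, and from (6). The sum in (7) equals $T-K+W\le W$.

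Distinct parts with $q(R)>1/2$ attain their maxima at distinct objects. So

$$\sum_i\max_Rq_i(R)\ \ge\sum_{R:\,q(R)>1/2}q(R)\ \ge\ \sum_R(2q(R)-1)\ \ge\ K-2W. \tag{8}$$

This gives $Z\le2\alpha\Phi+16\kappa\Lambda W$. $\square$

### 4.2 Can Boundary Accumulate on a Small Remainder?

For $R\in\mathcal P_T$ with $q(R)>1/2$, let $z(R)=z_i$ for an object attaining $q(R)$. For the other parts, let $z(R)=0$. The *budget* of $R$ at price $\pi\ge0$ is

$$\beta_\pi(R)=2z(R)+2\pi(1-q(R)).$$

No object is used twice, so (7) gives $\sum_R\beta_\pi(R)\le2Z+2\pi W$.

The next lemma says that a part has a large budget if it is much smaller than a piece removed before it.

**Lemma 6.** *Let step $t<T$ split $P$ into $(A,B)$. Let $R\in\mathcal P_T$ lie in $P$, and suppose that $\rho=\mu(R)/\mu(A)\le1$. Then*

$$N_t(A)/\mu(A)\le\beta_\Lambda(R),\qquad\text{and}\qquad \pi(1-\rho)\le\beta_\pi(R)\ \text{ for }0\le\pi\le\lambda_t.$$

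**Proof.** Write $\lambda=\lambda_t$, $z=z(R)$, $q=q(R)$, and $\gamma=N_t(A)/\mu(A)\le\lambda$. We may assume $\lambda>0$. It suffices to bound $\gamma$ and $\lambda(1-\rho)$ by $\beta_\lambda(R)$, because $\beta_\lambda\le\beta_\Lambda$ and $(\pi/\lambda)\beta_\lambda\le\beta_\pi$.

If $q\le1/2$ or $\lambda\le2z$, then $\beta_\lambda(R)\ge\lambda$ and we are done. Otherwise, let $O_i$ be the object defining $z$, and put $X=O_i\cap P$. By Lemma 5, $N^\alpha_t(X)\le zm_i<\lambda\mu(X)$. So (4) gives

$$(\gamma+\lambda)\mu(A)\le(z+\lambda)m_i\le(z+\lambda)\mu(R)/q.$$

Thus $q(\gamma+\lambda)\le z+\lambda\rho$, or

$$q\gamma+\lambda(1-\rho)\le z+\lambda(1-q).$$

Both bounds follow, since $q>1/2$. $\square$

Each $R\in\mathcal P_T$ has a unique *chain* $Q_0\supset\dots\supset Q_n=R$. Here $Q_{j-1}$ was split into $(A_j,Q_j)$, and $Q_0$ is either $V$ or the first side of a split. In the latter case, put $A_0=Q_0$. For the indices $j$ at which $A_j$ is defined, write

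$$a_j=\mu(A_j),\qquad M_j=\mu(Q_j),\qquad \ell_j=\eta_T\phi(Q_j).$$

If step $t$ created $A_j$, then (3) gives

$$\ell_j\le(\epsilon_t/\epsilon_T)\,\ell_j\le\lambda_t. \tag{9}$$

Let $R_j\subseteq A_j$ be the part of $\mathcal P_T$ whose chain starts at $A_j$, so that $R_0=R$. Put $F(R)=\{R,R_1,\dots,R_n\}$. A part belongs to at most two such families: its own, and that of the chain from which its starting set was removed.

**Lemma 7.** *Let $u,\pi>0$, and suppose that the chain of $R$ satisfies*

1. *$a_j\le u$ whenever $\ell_j>\pi$, and*
2. *$\mu(R)\le u$ or $\eta_T\phi(R)\ge4\pi$.*

*Then*

$$\frac{\eta_T\,\partial R}{u}\le\sum_{S\in F(R)}\big(6\beta_\pi(S)+2\sigma\beta_\Lambda(S)\big).$$

**Proof.** Put $E=\eta_T\partial R$ and assume $E>0$. Let $p$ be the least index such that $\eta_T\partial Q_j\ge E/2$ for all $j\ge p$. If $p=0$, then $Q_0\ne V$, so $A_0$ is defined. For $x>0$, let

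$$h(x)=\max\big(\{u\}\cup\{a_j: j\ge p,\ M_j<x\}\big).$$

This nondecreasing step function equals $u$ for $x\le M_n$, and equals a constant $h_\infty$ for large $x$. Therefore

$$G(x)=\frac E{4x}\left(\frac1{h(x)}-\frac1{h(2x)}\right)\quad\text{satisfies}\quad\int_0^\infty G(x)\,dx=\frac{\ln2}4\left(\frac Eu-\frac E{h_\infty}\right). \tag{10}$$

We first bound $E/h_\infty$. Since $\partial Q_k\le\partial Q_{k-1}+\partial A_k$, the choice of $p$ gives $E/2\le\eta_T\sum_{k\ge p}\partial A_k$. This also holds when $p=0$, because $A_0=Q_0$. By (3) and Lemma 6, $\eta_T\partial A_k\le\sigma a_k\beta_\Lambda(R_k)$. As $a_k\le h_\infty$ for $k\ge p$, we obtain

$$E/h_\infty\le2\sigma\sum_{S\in F(R)}\beta_\Lambda(S). \tag{11}$$

We next bound the integral. Suppose that $G(x)>0$. Then some $j\ge p$ has $x\le M_j<2x$ and $a_j=h(2x)>h(x)\ge u$. By the choice of $p$ and condition 1,

$$E/(4x)<\ell_j\le\pi.$$

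Since $x\le M_j$, there are two cases.

*Case 1: $x\in(M_k,M_{k-1}]$ for some $k>j$.* Then $\mu(R_k)\le a_k\le h(x)<a_j$. Apply Lemma 6 to $R_k$ and the step that created $A_j$, at the price $\ell_j$. This price is allowed by (9). We get

$$G(x)\le\frac{\ell_j}{a_k}\left(1-\frac{a_k}{a_j}\right)\le\frac{\beta_\pi(R_k)}{a_k}.$$

*Case 2: $x\in(0,M_n]$.* Then $\eta_T\phi(R)\le E/x<4\pi$, so condition 2 gives $\mu(R)\le u=h(x)$. The same argument, applied to $R$, gives $G(x)\le\beta_\pi(R)/\mu(R)$.

The intervals in the two cases have lengths $a_k$ and $\mu(R)$. Hence $\int G\le\sum_{S\in F(R)}\beta_\pi(S)$. Combining this with (10), (11), and $4/\ln2<6$ proves the lemma. $\square$

Suppose several parts satisfy Lemma 7 at a common price $\pi$, each with its own $u(R)$. Every budget is used at most twice, so summing over these parts gives

$$\sum_R\frac{\eta_T\,\partial R}{u(R)}\le24(Z+\pi W)+\frac{Z+\Lambda W}{32}. \tag{12}$$

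### 4.3 How Large Is the Loss?

It remains to bound $\Lambda W$. We use (12) at a price well below $\Lambda$, so that the terms in $W$ can be absorbed.

**Lemma 8.** *If $T\le K$, $T<|V|$, and $\lambda_T=\max_{t\le T}\lambda_t$, then $\lambda_TW_T\le2^{13}\alpha\Phi$.*

**Proof.** Assume $\lambda_T>0$, and take $\Lambda=\lambda_T$ and $\pi=\Lambda/768$. For $v\in O_i\cap R$ with $R\in\mathcal P_T$, put

$$\zeta(v)=\alpha\,w(v,V\setminus O_i)+\epsilon_T\,w(v,O_i\setminus R),$$

and extend $\zeta$ additively to sets. Lemma 5 gives $\zeta(O_i)\le z_im_i$. By (6), a fragment $X$ at time $t$ satisfies

$$N_t^\alpha(X)\le(\epsilon_t/\epsilon_T)\,\zeta(X). \tag{13}$$

Call a fragment *bad* if $\zeta(X)\ge\pi\mu(X)$. Call a node of an object *good* if it lies in no bad fragment. The maximal bad fragments of $O_i$ are disjoint, so their total mass is at most $z_im_i/\pi$. Give each good node $v\in O_i$ the weight $\nu(v)=\mu(v)/m_i$, and give all other nodes weight zero. Then

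$$\nu(V)\ge K-Z/\pi.$$

We bound $\nu(R)$ for each $R\in\mathcal P_T$ that contains a good node.

*Case 1: $\eta_T\phi(R)<\Lambda/4$.* If $X=O_i\cap R$ contains a good node, then $N_T^\alpha(X)<\pi\mu(X)$. Property (S2) at step $T$ gives $(\pi+\Lambda)\mu(X)>\frac34\Lambda\mu(R)$, so $\mu(X)>\mu(R)/2$. At most one object has this property. Hence $\nu(R)\le q(R)$.

*Case 2: $\eta_T\phi(R)\ge\Lambda/4$.* Let $O_i$ be an object of least mass with a good node in $R$, and put $u(R)=2m_i$. Then

$$\nu(R)\le\frac{\mu(R)}{m_i}\le\frac8\Lambda\cdot\frac{\eta_T\,\partial R}{u(R)}.$$

Condition 2 of Lemma 7 holds because $\Lambda/4\ge4\pi$. For condition 1, suppose that $\ell_j>\pi$, and let step $t$ create $A_j$ by splitting $P$. The fragment $X=O_i\cap P$ contains a good node. By (13) and (9),

$$N_t^\alpha(X)<(\epsilon_t/\epsilon_T)\,\ell_j\,\mu(X)\le\lambda_t\mu(X).$$

So (4) gives $a_j\le2\mu(X)\le u(R)$, as required.

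Now sum over all parts, using (12) for those in Case 2. This yields

$$\Lambda W\le768Z+192(Z+\pi W)+\tfrac14(Z+\Lambda W)\le2^{10}Z+\tfrac12\Lambda W.$$

By (7), $\Lambda W\le2^{11}Z\le2^{12}\alpha\Phi+\frac12\Lambda W$. The lemma follows. $\square$

**Theorem 3.** *For every scene and every $K\le|V|$, recursive bipartitioning with the discounted cut satisfies*

$$\operatorname{Cut}(\mathcal P_K)\le2^{42}\,(1+\lfloor\log_2K\rfloor)\,\mathrm{OPT}_K.$$

*More generally, if all steps are $\alpha$-admissible, then $\operatorname{Cut}(\mathcal P_K)\le2^{42}\alpha L_K\sum_i\phi(O_i)$ for any $K$ disjoint nonempty sets $O_i$.*

**Proof.** Assume $K\ge2$. Take $T=K$ and $\Lambda=\max_{t<K}\lambda_t$. If $\Lambda=0$, no weight has been cut. Otherwise, apply Lemma 8 at a step attaining the maximum. Since $W_t$ does not increase, $\Lambda W_K\le2^{13}\alpha\Phi$. Then (7) gives $Z\le4\alpha\Phi$.

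Apply Lemma 7 to every $R\in\mathcal P_K$, with $\pi=\Lambda$ and $u(R)=\mu(R)$. Condition 1 is vacuous by (9), and condition 2 is immediate. By (12),

$$\eta_K\operatorname{Cut}(\mathcal P_K)\le25(Z+\Lambda W_K)\le2^{18}\alpha\Phi.$$

Since $\eta_K=2^{-24}/L_K$, the general statement follows. The first statement follows from Lemma 3, with an optimal partition as the objects. $\square$

### 4.4 Do the Groups Match the Objects?

For unit masses, $q_i(R)$ is the match quality of Borra and Sarkar [2], which was used to evaluate groups in [17]. Let $\psi_{K+1}$ be the $(K+1)$-way expansion, that is, the minimum of $\max_P\phi(P)$ over partitions into $K+1$ parts.

**Corollary 1.** *Suppose that $K<|V|$ and $\psi_{K+1}>0$. Let $\bar\phi$ be the average of $\phi(O_i)$ over $K$ disjoint objects. The $K$ groups produced by the discounted cut can be numbered $G_1,\dots,G_K$ so that*

$$\frac1K\sum_{i=1}^K\frac{\mu(G_i\cap O_i)}{\mu(O_i)}\ \ge\ 1-2^{38}L_K\,\frac{\bar\phi}{\psi_{K+1}}.$$

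**Proof.** Let $\Lambda=\max_{t\le K}\lambda_t$. Applying (3) to the parts of $\mathcal P_{K+1}$ gives $\Lambda\ge\eta_K\psi_{K+1}$. Lemma 8, at a step attaining $\Lambda$, then gives $W_K\le2^{37}L_K\Phi/\psi_{K+1}$. Match each part with $q(R)>1/2$ to an object attaining $q(R)$, and complete the matching arbitrarily. By (8), the total quality is at least $K-2W_K$. $\square$

### 4.5 Time Issues

The guarantee degrades only linearly when the two-way problems are solved approximately.

We use Räcke's theorem [11] in the following form. Given a weighted graph on $n$ nodes, one can compute in polynomial time a convex combination of weighted trees whose leaves are the nodes. For every node set $X$, the least weight of tree links separating $X$ from the other leaves is at least the graph cut in each tree. On average over the trees, it is at most $O(\log n)$ times the graph cut.

**Corollary 2.** *For rational weights and integer masses, one can compute successive bipartitions with $\operatorname{Cut}(\mathcal P_K)=O(\log|V|\log K)\,\mathrm{OPT}_K$ for all $2\le K\le|V|$, in time polynomial in the input size and $\mu(V)$.*

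**Proof.** At step $t$, build the trees for the subgraph induced by each part $Q$. For each tree and each attainable mass strictly between $0$ and $\mu(Q)$, dynamic programming finds a set $A$ of that mass minimizing its tree cut plus $\epsilon_tw(A,V\setminus Q)$. For every nonempty proper subset $X$ of $Q$, some listed set $A$ then has $\mu(A)=\mu(X)$ and $N_t(A)\le N_t^\alpha(X)$, where $\alpha=O(\log|V|)$.

Let $\lambda_t$ be the least discounted cut of a listed set, attained by $A^0\subset P$. Property (S2) follows as in Lemma 3, by using the listed set in place of $X$.

Next, choose $A\subseteq P$ to minimize $N_t(A)+\lambda_t\mu(A\triangle A^0)$, keeping $A^0$ if it is a minimizer. This takes one minimum cut computation. Property (S1) is preserved by the calculation in (2). Property (S3) follows from the triangle inequality for $\mu(\cdot\triangle\cdot)$. The step is therefore $\alpha$-admissible, and Theorem 3 applies. $\square$

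## 5 CONCLUSIONS, IMPLICATIONS, AND REMARKS

In the worst case, the choice of cut measure matters greatly. The average and normalized cuts can lose a factor exponential in the number of groups. The discounted cut loses a logarithmic factor. Over scenes with arbitrary masses, no measure in the sense of Definition 2 with finite losses improves on it by more than a constant factor.

Theorem 3 holds scene by scene. It therefore applies to random link weights with any joint distribution, without the independence assumption of [17]. In particular, the cost of the resulting partition is stochastically smaller than $2^{42}L_K$ times the cost of any other $K$-way method. This notion of optimality differs from the exact ordering of two-way cut values considered in [17], about which we make no claim.

The results have limits. The constant $2^{42}$ was not optimized, and we report no experiments, so nothing here contradicts the similar performance of the classical measures on the images in [17]. Corollary 2 shows that the method tolerates approximation, and is not offered as the best algorithm for a single prescribed $K$. Theorem 2 does not cover procedures that inspect more than the five quantities of Definition 2. Nor does it cover a measure that is tuned to one known $K$ and allowed unbounded loss before reaching it. Whether such a measure can achieve a constant loss is left open.
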